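# Robust Assortment Optimization from Confounded Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning an assortment from historical choices assume that the offered assortments were unrelated to the tastes of the customers who saw them. Personalization breaks this assumption whenever the information behind it is not recorded. We study logs in which one of $m$ hidden segments determines both the customer's preferences and the probabilities with which items are independently shown. The learner sees one assortment and one choice per customer, and has no covariates, instruments or propensities.

We prove that item-wise coverage still suffices to learn a nearly optimal assortment, with or without Kullback–Leibler robustness. The optimal assortment need never be shown, and the segments need not be distinguishable. For arbitrary mixed logit preferences with attractions of order $1/K$, where $K$ is the capacity, polynomially many samples give any fixed accuracy once $K$ is large. When each segment follows a multinomial logit, we give explicit bounds and, if all items are covered, a polynomial-time algorithm for fixed $m$. The loss that more data cannot remove is then at most $O(m^4)$ times the largest attraction of one item. Lower bounds show that the sample exponent must grow with $m$. They also show that the conclusion fails for general random utility models, even with two segments.

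## 1 Introduction

A seller who can display $K$ of its $N$ products wants the set with the highest expected revenue, and often has to find it from past transactions. Recent work asks how little data this requires. Under the multinomial logit (MNL) model, Han et al. (2025) show that it is enough for each item of the optimal assortment to appear often in the logs. Lu et al. (2026) show that this *item-wise coverage* also suffices when the assortment must withstand a future shift in preferences.

Both results assume that every logged choice comes from one MNL model, whichever assortment was offered. In practice, recommenders and store managers choose assortments using information about demand, and the analyst often lacks that information. The logs are then confounded.

For example, take $2K$ items of unit revenue in two categories of size $K$, and two equally common segments.

- Buyers have attraction $1/K$ for each item of the first category and $2/K$ for each item of the second. They see every item independently with probability $1/2$.
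- Browsers never buy. They see items of the two categories with probabilities $1/20$ and $19/20$.

Every item is well covered. Yet for large $K$ and unlimited data, the rank-breaking estimates used in the two papers above are about $0.80/K$ and $0.35/K$. They favor the wrong category, which earns $1/4$ instead of $1/3$. This leads to our question:

> *Can an optimal robust assortment be learned under item-wise coverage when the logged assortments depend on unobserved customer preferences?*

Two difficulties interact. First, one assortment need not reveal the segment it was shown to, so the records cannot in general be clustered. Second, the optimal assortment has exponentially small logging probability, so its revenue must be extrapolated. Extrapolation amplifies any confounding that remains. Differences of order $1/K$ in exposure probabilities can distort revenue by a constant.

### 1.1 Contributions

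**Problem formulation.** We let a hidden segment determine both exposure and preferences (Section 2). Within a segment, items are shown independently with unknown probabilities. Our main guarantees need no separation between segments and no lower bound on their sizes.

**Algorithm design and analysis.** We analyze a doubly pessimistic rule built on low-order moments of the data.

- For arbitrary mixed logit preferences with small items, it reaches any fixed accuracy from polynomially many samples (Theorem 5.1). This removes both the single-MNL assumption and the assumption of no confounding.
- For MNL segments, the sample size is also polynomial in $1/\epsilon$, up to an irreducible loss $O(m^4v_{\max})$. If distinct logging policies differ on more than $18m^3$ items, this loss disappears and the rate is $n^{-1/2}$ (Theorem 5.2).
- When all items are covered, a second algorithm handles MNL segments in polynomial time (Theorem 5.3).

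**Lower bounds.** At least $(cK/(m\epsilon))^{2m-2}$ samples are necessary. Learning becomes impossible with about $K/2$ segments, with dependent exposure within a segment, or with general random utility in place of mixed logit (Theorem 5.4).

| | Preferences | Hidden confounding | Coverage | Samples for accuracy $\epsilon$ |
|---|---|---|---|---|
| Han et al. (2025), Lu et al. (2026) | one MNL | no | item-wise | $\widetilde O(K^2/\epsilon^2)$ per item |
| Dong et al. (2025) | general, including latent-class logit | no | whole $S^\star$ | proportional to $1/\Pr(S^\star\text{ is shown})$ |
| Theorem 5.1 | any mixed logit with small items | yes | item-wise | $K^{C}$ for fixed $m,\epsilon$ |
| Theorem 5.2 | $m$ MNLs | yes | item-wise | polynomial in $N,1/\epsilon$ for fixed $m$ |

*Table 1. The earlier results do not require independent exposure. For one unconfounded MNL, their rates are sharper than ours.*

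### 1.2 Related Works

**Data-driven assortment optimization.** Our objective is the constant-radius model of Jin et al. (2022) and Lu et al. (2026). Dong et al. (2025) treat general choice models by pessimism, with unconfounded data and coverage of the whole optimal assortment. If each item is shown with probability $1/2$, their sample bound scales as $2^N$. Our first algorithm applies the double pessimism principle of Blanchet et al. (2023). The new part is the proof that its confidence set determines counterfactual revenue.

**Endogenous choice sets.** Tomlinson et al. (2021) study choice set confounding. They correct it with covariates, or by clustering when customer groups can be recovered from their choice sets. Wang (2026) studies partial identification under random utility with endogenous menus. We use no covariates and do not recover the segment of any record.

**Confounding with many causes.** Our exposure model is a finite version of the factor model of Wang and Blei (2019). D'Amour (2019) shows that such a model alone does not identify causal effects. Positive results use auxiliary variables or null treatments (Miao et al., 2023), sparse graphs with separated components (Gordon et al., 2023), or asymptotic recovery of the confounder (Adams and Hansen, 2024). In our problem every item affects the choice, interactions have all orders, and the decision intervenes on all items at once.

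**Borrowed tools.** We use barycentric spanners (Awerbuch and Kleinberg, 2008) and polar forms (Ramshaw, 1989). Hermite interpolation and Gauss quadrature are used for mixtures by Wu and Yang (2020). Lemma C.2 is a standard low-degree weighting identity, as in Swaminathan et al. (2017) and Cortez-Rodriguez et al. (2023). The exposure step of Algorithm 2 follows Feldman et al. (2008), and our planning routine follows Désir et al. (2022).

### 1.3 Notations

Write $[N]=\{1,\dots,N\}$ and $S_+=S\cup\{0\}$, where $0$ means no purchase. We identify a set $S$ with its indicator $x^S\in\{0,1\}^N$. For $x\in\{0,1\}^N$, $|x|$ is its number of ones and $x_E$ is its restriction to $E$. Polynomials on the cube are multilinear, and $\|\cdot\|_\infty$ is the maximum absolute value on the cube. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

## 2 Preliminaries of Confounded Assortment Optimization

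### 2.1 Problem Setups

Item $j$ has known revenue $r_j\in[0,1]$, and $r_0=0$. A customer with attractions $v\in\mathbb R_{\ge0}^N$ and $v_0=1$ chooses $i\in S_+$ with probability $P_v(i|S)=v_i/(1+\sum_{j\in S}v_j)$.

**Hidden segments.** Fix $m\ge2$. A model is $\theta=(w_u,p_u,\mu_u)_{u\in[m]}$. Here $w$ is a probability vector, $p_u\in[0,1]^N$, and $\mu_u$ is a distribution of attraction vectors. A record is generated as follows.

1. A segment $u$ is drawn from $w$.
2. Each item $j$ is shown independently with probability $p_{uj}$, giving an assortment $S$.
3. A vector $v\sim\mu_u$ is drawn independently of $S$ given $u$, and the customer chooses $i\sim P_v(\cdot|S)$.

Only $(S,i)$ is recorded. We write $\pi_u$ for the law of the assortment in segment $u$ and $\mathbb E_u$ for expectation under it. Segments may coincide or have zero weight, so $m$ is only an upper bound.

**Robust expected revenue.** If $S$ is offered to everyone, the nominal choice law is
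$$\mathbb P_\theta(i|S)=\sum_uw_u\int P_v(i|S)\,d\mu_u(v).$$
This generally differs from the conditional law of the choice given $S$ in the logs. For $\rho\ge0$, define
$$R_\rho(S;\theta)=\inf_{D_{\rm KL}(\mathbb Q\|\mathbb P_\theta(\cdot|S))\le\rho}\mathbb E_{i\sim\mathbb Q}[r_i]=\sup_{\lambda>0}\Big\{-\lambda\log\mathbb E_{i\sim\mathbb P_\theta(\cdot|S)}[e^{-r_i/\lambda}]-\lambda\rho\Big\}.\tag{1}$$
The equality is the standard KL duality (Hu and Hong, 2013). The case $\rho=0$ is ordinary expected revenue.

### 2.2 Examples of the Framework

**Example 2.1 (Mixed logit segments).** Fix $b\ge1$. The class $\Theta_{\rm mix}$ contains the models in which $\sum_jp_{uj}\le bK$ and $\mu_u$ is any distribution on $[0,b/K]^N$, for every $u$. This scaling keeps the no-purchase probability of a feasible assortment at least $1/(1+b)$.

**Example 2.2 (MNL segments).** Fix $v_{\max}\le1$. The class $\Theta_{\rm mnl}$ contains the models in which each $\mu_u$ is a point mass at some $v_u\in[0,v_{\max}]^N$. For $\sigma\in(0,1]$, the subclass $\Theta^\sigma_{\rm mnl}$ requires any two exposure vectors either to be equal or to differ by at least $\sigma$ in more than $18m^3$ coordinates.

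For small $\sigma$, the last condition is far too weak to classify individual records.

### 2.3 Data-Driven Learning of the Optimal Robust Assortment

The learner receives $n$ independent records $(S_k,i_k)$ and outputs $\widehat S$ with $|\widehat S|\le K$. Let $S^\star$ maximize $R_\rho(\cdot;\theta)$ under this constraint, and set
$$\mathrm{SubOpt}_\rho(\widehat S)=R_\rho(S^\star;\theta)-R_\rho(\widehat S;\theta).$$

**Definition 2.3 (Item-wise coverage).** A model *covers* $S$ at level $\alpha>0$ if, in every segment $u$, we have $p_{ui}\ge\alpha$ for all $i\in S$ and $p_{uj}\le1-\alpha$ for all $j\in[N]$.

Items outside $S$ need never be shown.

## 3 Solving the Optimal Robust Assortment with a Known Model

**Proposition 3.1.** Given $\theta\in\Theta_{\rm mnl}$ and $\epsilon\in(0,1/2)$, an assortment with $\mathrm{SubOpt}_\rho\le\epsilon$ can be computed in time $(N/\epsilon)^{O(m)}$.

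*Proof.* See Appendix A. ∎

## 4 Learning an Optimal Robust Assortment from Data

### 4.1 A Unified Algorithm Design: Pessimistic Moment Matching

For $T\subseteq[N]$ and $i\in[N]_+$, let $\mathsf M_\theta(T,i)$ be the probability that a record shows all of $T$ and has choice $i$. Let $\widehat{\mathsf M}(T,i)$ be its empirical frequency. Define
$$\mathsf D_d(\theta,\theta')=\max_{|T|\le d,\;i}|\mathsf M_\theta(T,i)-\mathsf M_{\theta'}(T,i)|,\qquad\varepsilon_n=\sqrt{\frac{\log(2(N+1)^{d+1}/\delta)}{2n}}.$$

**Algorithm 1.** *Inputs:* data, a class $\Theta$, an order $d$, a failure probability $\delta$, a radius $\rho$.

1. Let $\Omega$ contain every $\theta'\in\Theta$ with $|\mathsf M_{\theta'}(T,i)-\widehat{\mathsf M}(T,i)|\le\varepsilon_n$ for all $|T|\le d$ and all $i$.
2. Output $\widehat S\in\arg\max_{|S|\le K}\inf_{\theta'\in\Omega}R_\rho(S;\theta')$.

Algorithm 1 is not told which items are covered. We make no claim about its running time.

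### 4.2 Algorithm Design: Polynomial Time for MNL Segments

Write $p_{\cdot j},v_{\cdot j}\in\mathbb R^m$ for the parameters of item $j$. The next algorithm guesses these columns for a few items and finds the others by linear programming.

**Algorithm 2.** *Inputs:* data, a mesh size $\tau$, the order $d=11m^2$, a radius $\rho$.

1. Enumerate all sets $J$ of at most $4m^3$ items and all $B,B'\subseteq J$ of size at most $m$. For each, enumerate $\hat w$ and $(\hat p_{\cdot j},\hat v_{\cdot j})_{j\in J}$ on grids of mesh $\tau$.
2. For each guess and each $j\notin J$, choose $a\in[-1,1]^B$ and $a'\in[-1,1]^{B'}$ minimizing, respectively,
$$\max_{k\in B}\Big|\sum_i\widehat{\mathsf M}(\{j,k\},i)-\sum_{l\in B}a_l\sum_u\hat w_u\hat p_{ul}\hat p_{uk}\Big|,\qquad\max_{\substack{T\supseteq B'\cup\{j\}\\|T|\le d}}\Big|\widehat{\mathsf M}(T,j)-\sum_{l\in B'}a'_l\widehat{\mathsf M}(T,l)\Big|.$$
Set $\hat p_{\cdot j}=\sum_la_l\hat p_{\cdot l}$ and $\hat v_{\cdot j}=\sum_la'_l\hat v_{\cdot l}$, clipped to their ranges. Each guess gives one candidate model.
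3. Estimate each candidate's moments up to order $d$ to accuracy $\tau$ by simulation. Keep the candidate closest to $\widehat{\mathsf M}$ in maximum norm.
4. Apply Proposition 3.1 to this candidate.

For $\Theta_{\rm mnl}^\sigma$, we add one operation before step 3. Each candidate is replaced by the $m^m$ models obtained by giving every segment one of that candidate's exposure vectors. Only models in $\Theta_{\rm mnl}^{\sigma/2}$ are kept.

## 5 Theoretical Analysis

All upper bounds hold for every $\rho\ge0$ and all $\epsilon,\delta\in(0,1/2)$.

### 5.1 Suboptimality Upper Bounds: Mixed Logit Segments

**Theorem 5.1.** For all $m,b,\epsilon$ there are integers $d$ and $C_0$ with the following property. Let $K\ge C_0$ and $N\le K^b$, and let $\theta\in\Theta_{\rm mix}$ cover $S^\star$ at level $K^{-b}$. If
$$n\ge K^{C_0}\log(2/\delta),$$
then Algorithm 1 with class $\Theta_{\rm mix}$ and order $d$ has $\mathrm{SubOpt}_\rho(\widehat S)\le\epsilon$ with probability at least $1-\delta$.

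*Proof.* See Appendix B. ∎

Here $m$ bounds only the number of logging policies. There may be a continuum of customer types, with any joint distribution of type and segment. The proof uses compactness and gives no explicit value of $C_0$.

### 5.2 Suboptimality Upper Bounds: MNL Segments

**Theorem 5.2.** Let $\theta$ cover $S^\star$ at level $\alpha$. Run Algorithm 1 with $d=11m^2$ and the class named below. Each statement holds with probability at least $1-\delta$.

(a) If $\theta\in\Theta_{\rm mnl}$ and $n\ge(mN/\alpha)^{Cm^3}\epsilon^{-Cm^2}\log(2/\delta)$, then
$$\mathrm{SubOpt}_\rho(\widehat S)\le\epsilon+Cm^4v_{\max}.$$

(b) If $\theta\in\Theta^\sigma_{\rm mnl}$, then
$$\mathrm{SubOpt}_\rho(\widehat S)\le\Big(\frac{mN}{\alpha\sigma}\Big)^{Cm^2}\sqrt{\frac{\log(2/\delta)}{n}}.$$

*Proof.* See Appendix C. ∎

When attractions are of order $1/K$, the irreducible loss in (a) is $O(m^4/K)$, whatever the values of $N$ and $\alpha$. Theorems 5.1 and 5.2 remain true with $S^\star$ replaced by any feasible covered assortment as the benchmark.

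**Theorem 5.3.** Fix $m$, and let $\theta\in\Theta_{\rm mnl}$ cover $[N]$ at level $\alpha$. For a suitable $\tau$, Algorithm 2 uses samples and time polynomial in $N$, $1/\alpha$, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it achieves $\mathrm{SubOpt}_\rho(\widehat S)\le\epsilon+Cm^4v_{\max}$. On $\Theta^\sigma_{\rm mnl}$ it achieves $\mathrm{SubOpt}_\rho(\widehat S)\le\epsilon$, at a cost that is also polynomial in $1/\sigma$.

*Proof.* See Appendix D. ∎

### 5.3 Minimax Lower Bounds

Say that two models with the same revenues *force loss* $\epsilon$ if every algorithm has $\mathbb E[\mathrm{SubOpt}_0]\ge\epsilon$ on at least one of them.

**Theorem 5.4.** In (a)–(d), let $N=K$ be even.

(a) *Sample size.* Let $2\le m\le K$ and $0<\epsilon\le1/360$. Two models in $\Theta_{\rm mnl}$, with $v_{\max}\le2/K$ and all items covered at level $1/60$, force loss $\epsilon$ whenever
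$$n\le\frac1{16}\Big(\frac{K}{720\,m\epsilon}\Big)^{2m-2}.$$

The remaining statements hold for every $n$.

(b) *Many segments.* For $m=K/2+2$, two models in $\Theta_{\rm mnl}$, with $v_{\max}=2/K$ and all items covered at a positive level, force loss $1/360$.

(c) *Dependent exposure.* Two MNL segments with $v_{\max}=2/K$ suffice to force loss $1/360$ if their logging policies may be arbitrary laws within a factor $3$ of the uniform law.

(d) *Other random utility models.* Suppose customers find each shown item acceptable independently, with probability at most $2/K$, and pick uniformly among acceptable items. Then two models with two segments, independent exposure, and all $p_{uj}\in[\frac12-\frac1{4K},\frac12]$ force loss $c$.

(e) *Single items.* For $m=N=2$ and $K=1$, two models in $\Theta_{\rm mnl}$, with all items covered at level $1/6$, force loss $v_{\max}/16$.

*Proof.* See Appendix E. ∎

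Pinsker's inequality gives $0\le R_0-R_\rho\le\sqrt{\rho/2}$. Each bound therefore holds for $\rho>0$ after subtracting $\sqrt{\rho/2}$.

### 5.4 Overview of Techniques

**Reduction to stability.** By Lemma F.1, it suffices to compare the revenue of a covered assortment $S$ under two models $\theta,\theta'$ with close moments. Pool their $M=2m$ segments. Give the segments of $\theta$ weights $c_u=w_u$ and those of $\theta'$ weights $c_u=-w'_u$. For $\phi\in[0,1]^{[N]_+}$, put
$$f_u(x)=\int\frac{\phi_0+\sum_j\phi_jv_jx_j}{1+v\cdot x}\,d\mu_u(v).$$
We want to bound $\sum_uc_uf_u(x^S)$. The data control a different quantity. For every polynomial $\Psi$ of degree at most $k$,
$$\Big|\sum_uc_u\mathbb E_u[\Psi f_u]\Big|\le(3N)^{k+1}\|\Psi\|_\infty\,\mathsf D_k(\theta,\theta').\tag{2}$$
Indeed, the coefficient of $\prod_{j\in T}x_j$ in $\Psi$ has magnitude at most $2^{|T|}\|\Psi\|_\infty$, and each monomial contributes at most $(N+1)\mathsf D_k$.

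**Why logit matters.** Changing exposure probabilities multiplies the law of the assortment by an exponential in $x$. Confounding can thus imitate substitution when one demand curve is an exponential sum times another. In Theorem 5.4(d), this is the identity
$$1-e^{-2t}=(1+e^{-t})(1-e^{-t}).$$
Mixed logit curves are bounded and analytic in a sector wider than a half-plane, which rules out such identities. Appendix B turns this into a finite-sample statement by separating the segments one scale at a time.

**Exact selectors.** For MNL segments, clearing denominators makes every $f_u$ a polynomial. We build a statistic of $O(m^3)$ items that acts exactly like the indicator of a group of hidden segments when paired with low-degree polynomials. The effect of these few items is the irreducible loss.

## 6 Conclusions

Item-wise coverage remains sufficient for robust assortment learning under hidden confounding, provided there are few logging policies, exposure is independent within each, and demand is mixed logit with small items. Our exponents are large, so the results establish what is learnable rather than practical sample sizes. For MNL segments, the optimal exponent of $N$ lies between $2m-2$ and $O(m^3)$. Closing this gap and making Theorem 5.1 explicit remain open.

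## Appendix A. Proof of Proposition 3.1

Let $h_S(\lambda)$ be the expression in braces in (1). It is concave, with $h_S(0+)=0$, so $h_S(\lambda')\ge(\lambda'/\lambda)h_S(\lambda)$ for $\lambda'\le\lambda$. Since $\mathbb P_\theta(0|S)\ge1/(1+N)$, we have $h_S(\lambda)\le\lambda N$. Jensen's inequality and Hoeffding's lemma give $h_S(\lambda)\le h_S(1/\epsilon)+\epsilon/8$ for $\lambda\ge1/\epsilon$. As $0\le R_\rho\le1$, we lose $O(\epsilon)$ by restricting $\lambda$ to a geometric grid of ratio $1+\epsilon$ on $[\epsilon/N,1/\epsilon]$.

For fixed $\lambda$, $h_S(\lambda)$ depends on $S$ through the $2m$ sums $1+\sum_{j\in S}v_{uj}$ and $1+\sum_{j\in S}v_{uj}e^{-r_j/\lambda}$. Round each item's contribution to a multiple of $\epsilon^2/N$. Every sum changes by a factor within $1\pm\epsilon^2$, so $h_S(\lambda)$ changes by $O(\lambda\epsilon^2)=O(\epsilon)$. Dynamic programming over items lists all attainable values of $|S|$ and the rounded sums, with one set for each. There are $(N/\epsilon)^{O(m)}$ states. Return the best feasible set over all grid points, and rescale $\epsilon$. ∎

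## Appendix B. Proofs for Mixed Logit Segments

### B.1 Stability

**Proposition B.1.** For all $m,b,\epsilon$ there is an integer $d$ with the following property. Let $K\ge d$, $N\le K^b$, and $\theta,\theta'\in\Theta_{\rm mix}$ with $\mathsf D_d(\theta,\theta')\le K^{-d}$. If $|S|\le K$ and $\theta$ covers $S$ at level $K^{-b}$, then $|\sum_uc_uf_u(x^S)|\le\epsilon$ for every $\phi\in[0,1]^{[N]_+}$.

*Proof.* Suppose there is a counterexample for every $d$. All limits below are along this sequence, on which $K\to\infty$, and we pass to subsequences freely. Implied constants depend on $m$, $b$ and any fixed Taylor order. Write $A^{-\infty}$ for a quantity that is $O(A^{-k})$ for every fixed $k$. We show that $\sum_uc_uf_u(x^S)\to0$ along a subsequence, which is a contradiction.

**Step 1: exceptional items and clusters.** Call each segment $o$ of $\theta$ a *reference*. For a given reference write $p=p_o$ and, with $0/0=0$,
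$$W_j=\frac{1+x_j^S/p_j}{1-p_j},\qquad\omega_j=W_jp_j(1-p_j)=p_j+x_j^S,\qquad\tau_{uj}=W_j(p_{uj}-p_j).$$
Then $1\le W_j\le2K^{2b}$ and $\sum_j\omega_j\le(1+b)K$. For a set $E$ of items, put $A_u=\sum_{j\notin E}|\tau_{uj}|$, so $A_u\le K^{O(1)}$. We claim that one set $E$ of size $O(\sqrt K)$ satisfies
$$\max_{j\notin E}|\tau_{uj}|\le K^{-1/4}\max(1,A_u)\quad\text{for all pairs }(o,u).\tag{3}$$

Start with $E=\emptyset$. While a pair violates (3), add to $E$ its $\lceil\sqrt K\rceil$ largest remaining coordinates, or all of them if fewer remain. The new maximum is at most the old $A_u/\sqrt K$, hence at most $K^{-1/4}$ times the old maximum. A maximum starts at most $2K^{2b}$, never increases, and must exceed $K^{-1/4}$ to cause a violation. Each pair is therefore processed $O(1)$ times.

Along a subsequence, each $A_u$ is bounded or tends to infinity. The *cluster* of $o$ is $G=\{u:A_u=O(1)\}$. For $u\in G$, (3) shows that replacing $p$ by $p_u$ changes $W_j$ by a factor $1+o(1)$, uniformly in $j\notin E$. By the triangle inequality, clusters of different references are equal or disjoint. We will prove that each cluster satisfies
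$$\sum_{u\in G}c_uf_u(x^S)\to0.\tag{4}$$

This suffices. Segments outside all clusters belong to $\theta'$. Applying (4) also to $\phi\equiv1$, and using $\sum_uc_u=0$, shows that their total weight tends to zero. From now on, fix $o$ and its cluster $G$.

**Step 2: tilting the logs.** For $\zeta\in\mathbb C^N$ vanishing on $E$, let $\Psi_\zeta(x)=\prod_j(1+\zeta_jW_j(x_j-p_j))$. Let $\bar f_u$ be the multilinear extension of $f_u$ from the cube. Independence gives
$$\mathbb E_u[\Psi_\zeta f_u]=Z_u(\zeta)\,\bar f_u(p_u+z_u(\zeta)),$$
where
$$Z_u(\zeta)=\prod_j(1+\zeta_j\tau_{uj}),\qquad z_{uj}(\zeta)=\frac{\zeta_jW_jp_{uj}(1-p_{uj})}{1+\zeta_j\tau_{uj}}.$$
Note that $|W_jp_{uj}(1-p_{uj})-\omega_j|\le|\tau_{uj}|$.

For one attraction vector $v$, write the integrand of $f_u$ as $\nu/\ell$, with $\ell=1+v\cdot x$. On the nonnegative orthant, $0\le\nu\le\ell$ and $\ell\ge1$. For $k\ge1$,
$$\partial_{j_1}\cdots\partial_{j_k}\frac{\nu}{\ell}=(-1)^k\Big(\frac{k!\,\nu}{\ell^{k+1}}-\frac{(k-1)!\sum_l\phi_{j_l}}{\ell^k}\Big)\prod_lv_{j_l}.\tag{5}$$
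This has magnitude at most $k!(b/K)^k$. Mixed partial derivatives of $\bar f_u$ at $p_u$ are expected finite differences, hence averages of (5). The degree-$k$ part of $\bar f_u(p_u+z)$ is therefore at most $(b\|z\|_1/K)^k$ in magnitude.

By (3), there is $c_b>0$ such that
$$\|\zeta\|_\infty\le c_b\min(1,K^{1/4}/A_u)\ \Longrightarrow\ \|z_u\|_1\le\frac K{2b}\ \text{ and }\ |\bar f_u(p_u+z_u)|\le2.\tag{6}$$
Indeed, on this domain $|\zeta_j\tau_{uj}|\le1/2$, so $\|z_u\|_1\le2\|\zeta\|_\infty((1+b)K+A_u)$.

**Step 3: isolating the cluster.** By Lemma F.3, choose $a\in[-1,1]^N$, vanishing on $E$, with $|\langle a,\tau_u\rangle|\ge A_u/(2M^2)$ for all $u$. Outside $E$, set $e''_j=x_j^S/(1+p_j)$ and $e'_j=1-e''_j$. Set both to zero on $E$. Thus $\omega_je'_j=p_j$ and $\omega_je''_j=x_j^S$ for $j\notin E$. Define
$$\zeta(\xi)=\xi_0a+\xi_1e'+\xi_2e'',\qquad\xi\in\mathbb C^3.$$

Fix real $\xi_1,\xi_2$ of magnitude at most $1/(4M^2)$. Put $g=\zeta(1,\xi_1,\xi_2)$ and $\lambda_u=\langle g,\tau_u\rangle$. Then $\|g\|_\infty\le2$ and $A_u/(4M^2)\le|\lambda_u|\le2A_u$. For $U\subseteq[M]$, let
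$$F_U(t)=\sum_{u\in U}c_u\mathbb E_u[\Psi_{tg}f_u].$$
By (2), every fixed Taylor coefficient of $F_{[M]}$ is $K^{-\infty}$.

*Claim.* Suppose that $U\supseteq G$, that $A=\max_{u\in U}A_u\to\infty$, and that every fixed coefficient of $F_U$ is $A^{-\infty}$. Then, along a subsequence, there is $U'$ with $G\subseteq U'\subsetneq U$ such that every fixed coefficient of $F_{U'}$ is $A^{-\infty}$.

To prove this, arrange that each ratio $\log|\lambda_u-\lambda_{u'}|/\log A$ converges in $[-\infty,1]$. Call $u,u'\in U$ equivalent if the limit is below $1$. Let $U_1,\dots,U_q$ be the classes, with $o\in U_1$. Then $G\subseteq U_1\ne U$. Choose representatives $u_k$, with $u_1=o$, and put $\beta_k=\lambda_{u_k}/A$. We have
$$\beta_1=0,\qquad|\beta_k|\le2,\qquad|\beta_k-\beta_l|\ge A^{-o(1)}\quad(k\ne l).$$

Write $F_{U_k}(s/A)=e^{\beta_ks}\psi_k(s)$. Fix $\gamma\in(0,1)$ so small that, eventually, $A^\gamma\le K^{1/8}$ and $|\lambda_u-\lambda_{u_k}|\le A^{1-\gamma}$ for $u\in U_k$. For $|s|\le A^\gamma$, (3) gives
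$$\log Z_u(sg/A)=\lambda_us/A+O(|s|^2K^{-1/4}),$$
and (6) applies to $sg/A$. Thus $\psi_k=O(1)$ on this disc. By Cauchy's estimate, its coefficients satisfy $\psi_{k,j}=O(A^{-\gamma j})$.

Fix an integer $J\ge1$. The first $qJ$ Taylor coefficients of
$$\sum_{k\le q}e^{\beta_ks}\sum_{j<J}\psi_{k,j}s^j$$
differ from those of $F_U(s/A)$ by $O(A^{-\gamma J})$, so they are themselves $O(A^{-\gamma J})$. The linear map from $(\psi_{k,j})_{j<J}$ to these coefficients is a rescaled confluent Vandermonde matrix. Its entries are bounded, and its determinant is a nonzero constant times $\prod_{k<l}(\beta_l-\beta_k)^{J^2}$. Its inverse therefore has norm at most $A^{o(1)}$. Hence $|\psi_{k,j}|\le A^{-\gamma J+o(1)}$ for $j<J$. Since $J$ is arbitrary and $F_{U_1}(t)=\psi_1(At)$, the claim holds with $U'=U_1$.

Apply the claim at most $M$ times, starting from $[M]$. The value of $A$ only decreases, so the hypothesis on the coefficients is preserved. The process stops at $U=G$. Thus every fixed coefficient of $F_G$ tends to zero along a subsequence.

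**Step 4: the limiting identity.** Let $u\in G$, and let $\xi$ range over a small fixed complex neighborhood of $0$. Since $A_u=O(1)$ and $\sum_{j\notin E}\tau_{uj}^2\to0$, we may assume $Z_u(\zeta(\xi))\to e^{\Lambda_u\cdot\xi}$ for some $\Lambda_u\in\mathbb R^3$.

Next, $\bar f_u(p_u+z_u)-f_u(p_u+z_u)\to0$. To see this, compare the two Taylor series at $p_u$. Both are dominated by $\sum_k2^{-k}$, so it suffices to treat a fixed order $k$.

- Terms with a repeated index contribute $O(1/K)$, because $\|z_u\|_\infty=O(1)$ and $\|z_u\|_1=O(K)$.
- For distinct indices, the derivatives of the two functions differ by $O(K^{-k-1/2})$. Indeed, $\nu/\ell$ and the bracket in (5) are Lipschitz in $(\nu,\ell)$. Both $\nu$ and $\ell$ have variance at most $b^3/K$ under $\pi_u$, and changing $k$ coordinates moves them by $O(1/K)$.

Moreover, $\|p_u-p\|_1\le A_u+|E|$ and $z_{uj}=\zeta_j\omega_j+O(|\tau_{uj}|)$ for $j\notin E$. So $p_u+z_u$ is within $O(\sqrt K)$ in $\ell_1$ of
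$$\xi_0(\omega_ja_j)_j+(1+\xi_1)p+\xi_2x^S.$$
The inner products of $v$ and $(\phi_jv_j)_j$ with these three vectors are bounded. Choose a subsequence on which their joint law under each $\mu_u$ converges weakly, and on which $\phi_0$ and the $c_u$ converge.

The uniformly bounded analytic functions $\sum_{u\in G}c_u\mathbb E_u[\Psi_{\zeta(\xi)}f_u]$ then converge locally uniformly. For each admissible $(\xi_1,\xi_2)$, Step 3 applies along a further subsequence. It shows that the limit vanishes on the line through $(1,\xi_1,\xi_2)$. These lines fill an open real cone, so the limit vanishes identically.

Set $\xi_0=0$ and $(s_1,s_2)=(1+\xi_1,\xi_2)$. We obtain
$$\sum_{u\in G}c_ue^{\Lambda_{u1}(s_1-1)+\Lambda_{u2}s_2}\,g_u(s_1,s_2)=0,\qquad g_u(s)=\mathbb E\,\frac{\phi_0+s_1Y_{u1}+s_2Y_{u2}}{1+s_1X_{u1}+s_2X_{u2}}.\tag{7}$$
Here $0\le Y_{ui}\le X_{ui}$ are bounded random variables, and $f_u(x^S)\to g_u(0,1)$. By analyticity, (7) holds on the whole quadrant $s_1,s_2\ge0$.

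**Step 5: exponentials cannot imitate mixed logit.** Group the terms of (7) by the value of $(\Lambda_{u1},\Lambda_{u2})$, and let $h_k=\sum c_ug_u$ over the $k$-th group. Choose $s$ in the open quadrant such that the groups have distinct exponential rates along the ray $ts$. All but finitely many rays qualify.

Each $t\mapsto h_k(ts)$ is analytic and bounded on the sector $|\arg t|\le3\pi/4$, because $|1+tX|\ge c(1+|t|X)$ there for $X\ge0$. Suppose some of these functions are not identically zero, and take the one with the largest rate. By (7), it decays exponentially as $t\to+\infty$. Then $H(z)=h_k(z^{3/2}s)$ is bounded on the closed right half-plane and analytic inside it. It decays faster than every exponential on the positive axis.

For any $L>0$, the function $e^{Lz}H(z)$ has exponential type and is bounded on the positive real axis and on the imaginary axis. The Phragmén–Lindelöf principle bounds it in both quadrants. Applying the principle to the half-plane then gives $|e^{Lz}H(z)|\le\sup|H|$. Letting $L\to\infty$ gives $H\equiv0$, a contradiction.

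Every $h_k$ therefore vanishes on a dense set of rays, and by continuity at $(0,1)$. Summing over $k$ proves (4). ∎

### B.2 Proof of Theorem 5.1

Take $d$ from Proposition B.1 with accuracy $\epsilon/(6(1+b))$. For large $C_0$, the hypotheses give $K\ge d$ and $2\varepsilon_n\le K^{-d}$. Combine Proposition B.1 with Lemma F.2, using $V=1+b$ and $\kappa=0$. Then apply Lemma F.1. ∎

## Appendix C. Proofs for MNL Segments

### C.1 Selectors and Extrapolation

**Lemma C.1 (Selectors).** Let $p_1,\dots,p_M\in[0,1]^N$ with $M\ge2$. Let $D\ge1$ be an integer, $L=M(D+1)$, and $\eta\in(0,1)$. There are a set $E$ with $|E|\le ML$, a partition of $[M]$ into groups, and a polynomial $\Phi_G(x_E)$ for each group $G$, such that:

(i) $\sum_{j\notin E}|p_{uj}-p_{u'j}|\le\eta$ whenever $u,u'$ are in the same group;

(ii) $\deg\Phi_G\le L$ and $\|\Phi_G\|_\infty\le H:=(4NM^6/\eta)^L$;

(iii) $\mathbb E_u[\Phi_Gg]=\mathbf 1\{u\in G\}\,\mathbb E_u[g]$ whenever $g$ has degree at most $D$ in $x_E$.

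*Proof.* Apply Lemma F.4 repeatedly to the columns $p_{\cdot j}\in\mathbb R^M$, choosing $B_l$ as a spanner of $[N]\setminus(B_1\cup\dots\cup B_{l-1})$ for $l\le L$. Let $E=\bigcup_lB_l$. By Lemma F.3, there is $a\in[-1,1]^{[N]\setminus E}$ such that $t_u=\sum_{j\notin E}a_jp_{uj}$ satisfies
$$\sum_{j\notin E}|p_{uj}-p_{u'j}|\le M^4|t_u-t_{u'}|\quad\text{for all }u,u'.$$
Sort the $t_u$ and cut at gaps larger than $\gamma=\eta/M^5$. The resulting groups satisfy (i).

Every column outside $E$ is a combination of the columns of $B_l$ with coefficients in $[-1,1]$. Hence there is a linear form $y_l(x_{B_l})$ with $|y_l|\le NM$ and $\mathbb E_u[y_l]=t_u$ for every $u$. The forms $y_1,\dots,y_L$ are independent under each $\pi_u$.

Let $z_1\le\dots\le z_L$ list each $t_u$ exactly $D+1$ times. Let $\varphi$ be the Hermite interpolant at these nodes of a function that equals $1$ near the nodes of $G$ and $0$ near the others. A divided difference of positive order on consecutive nodes vanishes if they lie in one group. Otherwise its denominator in the usual recursion exceeds $\gamma$. Thus
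$$\varphi(t)=\sum_{k<L}d_k\prod_{i\le k}(t-z_i),\qquad|d_k|\le(2/\gamma)^k.$$

Let $\Phi_G$ be the polar form of $\varphi$ evaluated at $y_1,\dots,y_L$. The polar form is the unique symmetric function of $L$ arguments that is affine in each and equals $\varphi$ on the diagonal. For $\prod_{i\le k}(t-z_i)$, it is the average of $\prod_{i\le k}(y_{\iota(i)}-z_i)$ over injections $\iota:[k]\to[L]$. Since $|y_l-z_i|\le2NM$, we get (ii).

The polynomial $\varphi-\mathbf 1\{u\in G\}$ is divisible by $(t-t_u)^{D+1}$. So $\Phi_G-\mathbf 1\{u\in G\}$ is a combination of products $\prod_{l\in I}(y_l-t_u)$ with $|I|\ge D+1$. A monomial of degree at most $D$ in $x_E$ misses some block $B_l$ with $l\in I$. Under $\pi_u$, the factor $y_l-t_u$ is then centered and independent of all other factors. This proves (iii). ∎

**Lemma C.2 (Extrapolation).** Let $\pi$ be a product law on at most $N$ coordinates, with $q_j=\pi(x_j=x_j^S)\ge\alpha$ for all $j$. There is a polynomial $k$ of degree at most $D$, with $\|k\|_\infty\le(2N/\alpha)^D$, such that $\mathbb E_\pi[kg]=g(x^S)$ whenever $\deg g\le D$.

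*Proof.* Take $k=\sum_{|T|\le D}\prod_{j\in T}(\mathbf 1\{x_j=x_j^S\}/q_j-1)$. The same sum over all $T$ equals $\mathbf 1\{x=x^S\}/\pi(x^S)$, and the omitted terms are orthogonal to $g$. Each factor has magnitude at most $1/\alpha$. ∎

### C.2 Stability

**Proposition C.3.** Let $d=11m^2$, and let $\theta$ cover $S$ at level $\alpha$.

(a) If $\theta,\theta'\in\Theta_{\rm mnl}$ and $\mathsf D_d(\theta,\theta')\le(mN/\alpha)^{-Cm^3}\epsilon^{Cm^2}$, then $|R_\rho(S;\theta)-R_\rho(S;\theta')|\le\epsilon+Cm^4v_{\max}$.

(b) If $\theta,\theta'\in\Theta^\sigma_{\rm mnl}$, then $|R_\rho(S;\theta)-R_\rho(S;\theta')|\le(mN/(\alpha\sigma))^{Cm^2}\,\mathsf D_d(\theta,\theta')$.

*Proof.* Apply Lemma C.1 to the pooled segments with $D=2M$. Then $|E|\le18m^3$ and $L+2M\le d$. Put
$$\ell_u(x)=1+v_u\cdot x,\qquad Q(x)=\prod_{u\le M}\frac{\ell_u(x)}{\ell_u(x^S)},\qquad g_u=Qf_u.$$
Both $Q$ and $g_u$ are polynomials of degree at most $M$ with values in $[0,(2N)^M]$, and $g_u(x^S)=f_u(x^S)$. Write $\Delta=(3N)^{d+1}\mathsf D_d$ and $\Gamma=(4N^2/\alpha)^M$.

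If a group $G$ contains no segment of $\theta$, then (2) with $\Psi=\Phi_G$ and $\phi\equiv1$ gives
$$\sum_{u\in G}|c_u|\le H\Delta.\tag{8}$$
For any group and any polynomial $k$ with $\deg k\le M$ and $\|k\|_\infty\le(2N/\alpha)^M$, (2) with $\Psi=\Phi_GkQ$ gives
$$\Big|\sum_{u\in G}c_u\mathbb E_u[kg_u]\Big|\le H\Gamma\Delta.\tag{9}$$

*Part (a).* Let $\bar g_u$ be the expectation of $g_u(x)$ when $x_E\sim\pi_u$ and $x=x^S$ outside $E$. Suppose $G$ contains a segment $o$ of $\theta$. Take $k$ from Lemma C.2, with degree $M$, for $\pi_o$ on the coordinates outside $E$. By (i), replacing the law of those coordinates by $\pi_o$ changes $\mathbb E_u[kg_u]$ by at most $2\eta\Gamma$. The result is $\bar g_u$. Summing (9) over such groups and using (8) for the others gives
$$\Big|\sum_uc_u\bar g_u\Big|\le\epsilon_1:=\Gamma(4\eta+MH\Delta).$$

Put $\beta=|E|v_{\max}$. We may assume $M\beta\le1$, since otherwise the claim is trivial. If $x=x^S$ outside $E$, the numerator of $f_u$ changes by at most $\beta$, and each $\ell_{u'}$ changes by a factor in $[1-\beta,1+\beta]$. Hence
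$$|\bar g_u-f_u(x^S)|\le2M\beta f_u(x^S)+\frac{3\beta}{\ell_u(x^S)}\le2M\beta\big(f_u(x^S)+P_{v_u}(0|S)\big).$$
Lemma F.2, with $V=2N$ and $\kappa=2M\beta$, bounds the difference of robust revenues by $12N\epsilon_1+24M\beta$. Choose $\eta=\epsilon/(96N\Gamma)$. Then $H\le(mN/\alpha)^{O(m^3)}\epsilon^{-L}$ with $L\le9m^2$, and the hypothesis on $\mathsf D_d$ gives $12N\epsilon_1\le\epsilon$.

*Part (b).* Choose $\eta=\sigma/2$. By (i) and the size of $E$, segments of the same model in the same group have equal exposure vectors. Consider a group containing segments of $\theta$, with common vector $p$. Let its segments of $\theta'$, if any, have vector $p'$ and total weight $W'$. Applying (2) with $\Psi=\Phi_G\cdot(x_j-p_j)$ and $\phi\equiv1$ gives $W'|p'_j-p_j|\le H\Delta$ for every $j\in[N]$.

Now take $k$ from Lemma C.2 for $p$ on all coordinates. Replacing $p'$ by $p$ in (9) costs at most $2\Gamma W'\|p-p'\|_1\le2NH\Gamma\Delta$. Together with (8), this gives
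$$\Big|\sum_uc_uf_u(x^S)\Big|\le3MNH\Gamma\Delta.$$
Apply Lemma F.2 with $V=2N$ and $\kappa=0$. ∎

### C.3 Proof of Theorem 5.2

Apply Lemma F.1, and use Proposition C.3 with $\mathsf D_d\le2\varepsilon_n$. ∎

## Appendix D. Proof of Theorem 5.3

In this appendix, $O(1)$ may depend on $m$, and $\lesssim$ hides factors $(N/\alpha)^{O(1)}$. Only the $m$ true segments appear. With polynomially many samples in $1/\tau$ and $\log(N/\delta)$, all empirical moments up to order $d$ have error at most $\tau$ with probability at least $1-\delta/2$. We work on this event.

**Step 1: the correct guess.** Make the following choices.

- Let $B$ be a spanner of the exposure columns.
- Apply Lemma C.1 with $M=m$, $D=2m$, $L=m(2m+1)$ and $\eta=\tau^{1/(L+1)}$. This gives $E$ and the selectors.
- From the attraction columns outside $E$, remove successive spanners $B_1,\dots,B_{2m}$, with union $E'$.
- Let $B'$ be a spanner of the attraction columns outside $E\cup E'$.

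The set $J=B\cup E\cup E'\cup B'$ has size at most $4m^3$. Consider the guess with these sets and with all values accurate to $\tau$. Fix $j\notin J$.

**Step 2: exposures.** Write $\langle y,z\rangle_w=\sum_uw_uy_uz_u$. Distinct items $j,k$ are shown together with probability $\langle p_{\cdot j},p_{\cdot k}\rangle_w$. The spanner coefficients therefore give the first program a value $\lesssim\tau$. For its minimizer, the residual $\gamma=p_{\cdot j}-\sum_la_lp_{\cdot l}$ satisfies $|\langle\gamma,p_{\cdot k}\rangle_w|\lesssim\tau$ for all $k\in B$. The residual is itself a combination of those columns with coefficients in $[-2,2]$. Thus $\langle\gamma,\gamma\rangle_w\lesssim\tau$.

**Step 3: derivatives from inclusions.** For polynomials on $\mathbb R^m$, let $\partial_k$ be the derivative along $v_{\cdot k}$, and let $\nabla_k$ be the forward difference with that step. We claim the following for $0\le l\le2m$. On polynomials of degree at most $l$, any product of operators $\partial_k$ with $k\notin E\cup B_1\cup\dots\cup B_l$ is a combination of the operators
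$$\prod_{k\in T}\nabla_k,\qquad T\subseteq B_1\cup\dots\cup B_l,$$
with coefficients of total magnitude at most $(2m)^l$.

This is clear for $l=0$ and for the empty product. Otherwise, express one factor through the $\partial_k$ with $k\in B_l$, using the spanner property. Then use
$$\partial_k=\sum_{e\ge0}\frac{\mathrm B_e}{e!}\,\partial_k^e\,\nabla_k,$$
where the Bernoulli numbers satisfy $\sum_e|\mathrm B_e|/e!<2$. Since $\nabla_k$ lowers the degree, the claim for $l-1$ applies to the remaining factors.

Expanding the differences gives the following consequence. Let $\gamma$ be a combination of at most $m+1$ attraction columns outside $E\cup E'$, with coefficients in $[-1,1]$. Then, for all polynomials $P$ of degree at most $2m$,
$$\partial_\gamma P(y)=\sum_{T\subseteq E'}b_T\,P(y+v_T),\qquad v_T=\sum_{k\in T}v_{\cdot k},\qquad\sum_T|b_T|=O(1).\tag{10}$$
The coefficients $b_T$ do not depend on $P$ or $y$.

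**Step 4: attractions.** Let $I=B'\cup\{j\}$, and let $\mathbf 1_I(x)$ indicate that all of $I$ is shown. For $i\in T$,
$$\mathsf M_\theta(T,i)=\sum_uw_uv_{ui}\,\mathbb E_u\Big[\frac{\prod_{k\in T}x_k}{\ell_u(x)}\Big].$$
The spanner coefficients therefore give the second program a value at most $(m+1)\tau$. For its minimizer, put $\gamma=v_{\cdot j}-\sum_la'_lv_{\cdot l}$. As in (2), every polynomial $\psi$ of degree at most $d-m-1$ satisfies
$$\Big|\sum_uw_u\gamma_u\mathbb E_u[\mathbf 1_I\psi/\ell_u]\Big|\lesssim\tau\|\psi\|_\infty.\tag{11}$$

Let $\ell(x)=(\ell_1(x),\dots,\ell_m(x))$, and let $\ell^0(x)$ be this vector with the items of $E'$ removed. Put $Q(y)=\prod_uy_u$, and let $\Pi$ be either $Q^2$ or $\partial_\gamma(Q^2)$. In both cases $\Pi/y_u$ is a polynomial. For a group $G$, a segment $o\in G$ and $T\subseteq E'$, take
$$\psi(x)=\Phi_G(x_E)\,\frac{\mathbf 1\{x_{E'}=x^T_{E'}\}}{\pi_o(x_{E'}=x^T_{E'})}\,\Pi(\ell(x)).$$
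Its degree is at most $4m^2+3m\le d-m-1$, and $\|\psi\|_\infty\lesssim\eta^{-L}$. For $u\in G$, the ratio of the probabilities of $\{x_{E'}=x^T_{E'}\}$ under $\pi_u$ and $\pi_o$ differs from $1$ by $\lesssim\eta$. By (11) and Lemma C.1(iii),
$$\Big|\sum_{u\in G}w_u\gamma_u\,\mathbb E_u\big[\mathbf 1_I\cdot(\Pi/y_u)(\ell^0+v_T)\big]\Big|\lesssim\eta+\eta^{-L}\tau\lesssim\eta.$$

Use this once with $\Pi=\partial_\gamma(Q^2)$ and $T=\emptyset$. Use it again with $\Pi=Q^2$, combining the sets $T$ as in (10). Subtract the two, and note that
$$\frac{\partial_\gamma(Q^2)}{y_u}-\partial_\gamma\Big(\frac{Q^2}{y_u}\Big)=\gamma_u\frac{Q^2}{y_u^2}.$$
We obtain
$$\sum_{u\in G}w_u\gamma_u^2\,\mathbb E_u\big[\mathbf 1_I\cdot(Q/y_u)^2(\ell^0)\big]\lesssim\eta.$$
Each expectation is at least $\alpha^{m+1}$. Summing over groups gives $\langle\gamma,\gamma\rangle_w\lesssim\eta$.

**Step 5: finishing the proof.** Clipping does not increase errors. So for any $\nu\in(0,1)$, a choice $\tau=(\nu\alpha/N)^{O(1)}\le\nu$ yields a candidate with
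$$\|w-\hat w\|_1+\sum_uw_u\big(\|p_u-\hat p_u\|_1+\|v_u-\hat v_u\|_1\big)\le\nu.$$
The law of its records is within $\nu$ of the true law in total variation. There are $(N/\tau)^{O(1)}$ candidates, so polynomially many simulations make all their estimated moments accurate with probability at least $1-\delta/2$. The selected model $\hat\theta$ then has $\mathsf D_d(\theta,\hat\theta)\le5\nu$.

Since $\theta$ covers every assortment, Proposition C.3(a) bounds the revenue error uniformly once $\nu$ is polynomially small. Proposition 3.1 completes the first claim after rescaling $\epsilon$.

For $\Theta^\sigma_{\rm mnl}$, also require $\sqrt\nu\le\min(\sigma/4,1/m)$. For each true exposure vector, consider its heaviest segment. If that segment has weight at least $\sqrt\nu$, give its estimate to all segments sharing the vector. This estimate has $\ell_1$ error at most $\sqrt\nu$. Give all other segments one of the estimates already used; their total weight is at most $m\sqrt\nu$. The resulting candidate lies in $\Theta^{\sigma/2}_{\rm mnl}$ and is within $O(\sqrt\nu)$ of the truth in total variation. Conclude in the same way with Proposition C.3(b). ∎

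## Appendix E. Proof of Theorem 5.4

**Step 1: a common construction.** Let $\pi$ be uniform on $\{0,1\}^K$, let $g(x)>0$, and put $Z=1+\mathbb E_\pi[g]$. The first segment and assortment $x$ occur with joint probability $\pi(x)/Z$. The remaining segments together contribute $\pi(x)g(x)/Z$. If $g$ is a positive combination of $k$ functions $\beta^{|x|}$, these are $k$ segments with independent exposure probabilities $\beta/(1+\beta)$.

We define two models with these logging policies.

- In model A, the first segment buys with probability $q_+(x)$ and the others never buy.
- In model B, everyone buys with probability $q(x)$.

In both, a purchase is uniform among the shown items. Given $x$, the logged purchase probabilities are $q_+/(1+g)$ and $q$. The data laws coincide if $q_+=(1+g)q$.

**Step 2: the MNL instances.** Fix $a\in(0,1]$. The buyers of A have attraction $2a/K$ for every item, and the customers of B have attraction $a/K$. With $h(x)=1/(1+2a|x|/K)\in[1/3,1]$,
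$$q_+=1-h,\qquad q=\frac{1-h}{1+h}\le\frac12.$$
Half of the items have revenue $1$, and the others have revenue $r=2a/(3+2a)$. We will have $g\le3/2$, so $Z\le3$.

For an unconstrained MNL with optimal value $R^\star$, the set $S^\star=\{j:r_j>R^\star\}$ is optimal, and
$$R^\star-R(S)=\frac{\sum_{j\in S\triangle S^\star}v_j|r_j-R^\star|}{1+\sum_{j\in S}v_j}.$$
For the buyers of A, the high-revenue items are optimal, and $R^\star-r=a/((1+a)(3+2a))\ge a/10$. In B, all items are optimal, and $r-R^\star=a/(2(1+a)(3+2a))\ge a/20$.

An assortment with $tK$ low-revenue items therefore loses at least $a^2t/45$ in A and $a^2(1/2-t)/40$ in B. These losses sum to at least $a^2/90$. If the laws of the $n$ records have total variation distance at most $1/2$, the two models force loss $a^2/360$.

**Step 3: part (a).** Put $k=m-1$ and $y=\frac a{1+a}\cdot\frac{2|x|-K}{K}$. Then $|y|\le1/2$ and $h=1/((1+a)(1+y))$. The $k$-point Gauss–Laguerre rule has positive weights $\omega_l$ and nodes $t_l\in(0,4k)$. It satisfies $\sum_l\omega_lt_l^j=j!$ for $j<2k$, and $\sum_l\omega_lt_l^j\le j!$ for all $j$ (Szegő, 1975). Take
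$$g=\frac1{1+a}\sum_{l\le k}\omega_le^{-t_ly}.$$
The exposure log-odds lie in $[-4,0]$, so all items are covered at level $1/60$. Comparing power series gives $|g-h|\le\sum_{j\ge2k}|y|^j\le2y^{2k}$.

Given $x$, the purchase probabilities differ by $q|h-g|/(1+g)$. As $q\le1/2$, the $\chi^2$-divergence of one record of A from one record of B is at most
$$\mathbb E_\pi[(h-g)^2]\le4\,\mathbb E_\pi[y^{4k}]\le4\,(4k-1)!!\,(a^2/K)^{2k}\le4\,(2ka^2/K)^{2k}.$$
Set $a^2=360\epsilon$. For the stated $n$, the KL divergence between the samples is at most $1/4$. Pinsker's inequality and Step 2 prove (a).

**Step 4: parts (b) and (c).** Take $a=1$ and $g=h$, so the data laws coincide. We have $h(x)=\mathbb E[\beta^{|x|}]$, where $\beta=e^{-2T/K}$ and $T$ is standard exponential. Gauss quadrature for the law of $\beta$ with $K/2+1$ nodes has positive weights and nodes in $(0,1)$. It is exact for all $|x|\le K$, which proves (b). For (c), use a single additional segment with logging law $\pi h/\mathbb E_\pi[h]$.

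**Step 5: part (d).** Let each shown item be acceptable with probability $1-e^{-\lambda/K}$. Take $\lambda=2$ for the buyers of A and $\lambda=1$ in B. With $g=e^{-|x|/K}$, we have $q_+=1-g^2=(1+g)q$, so the data laws coincide. The two exposure probabilities are $1/2$ and $1/(1+e^{1/K})$.

Give half of the items revenue $1$ and the others revenue $1/3$. An assortment with $sK$ and $tK$ items of the two kinds earns
$$(1-e^{-\lambda(s+t)})\,\frac{s+t/3}{s+t},$$
multiplied in model A by $1/Z\ge1/2$. This expression extends continuously to $[0,1/2]^2$ and is strictly increasing in $s$. At $s=1/2$, its logarithmic derivative in $t$ is
$$\frac1{3/2+t}-\lambda\,\chi\big(\lambda(1/2+t)\big),\qquad\chi(z)=\frac1z-\frac1{e^z-1}.$$
The function $\chi$ is the mean of the density proportional to $e^{-zu}$ on $[0,1]$. It decreases strictly from $\chi(0+)=1/2$, and $\chi(2)>1/3$. The derivative is therefore positive for $\lambda=1$ and negative for $\lambda=2$. The two expressions have different unique maximizers. By compactness, the sum of the two losses is bounded below by an absolute constant.

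**Step 6: part (e).** Write $v=v_{\max}$. Let the revenues be $(1,1/2)$, and let the two segments have attractions $(v,v)$ and $(0,v)$. Set $p_{u2}=1/2$ and $p_{u1}=1/(8w_u)$. One model has $w_1=1/4$ and the other has $w_1=3/4$.

In both models, each segment contributes probability $1/8$ to records showing item 1. The segments behave identically in all other records, so the data laws coincide. The two singletons earn $w_1v/(1+v)$ and $v/(2(1+v))$. The optimal item differs between the models, and a wrong decision loses at least $v/8$. This proves (e). ∎

## Appendix F. Technical Lemmas

**Lemma F.1 (Pessimism).** If $\theta\in\Theta$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for all $|S|\le K$,
$$R_\rho(S;\theta)-R_\rho(\widehat S;\theta)\le\sup\big\{R_\rho(S;\theta)-R_\rho(S;\theta'):\theta'\in\Theta,\ \mathsf D_d(\theta,\theta')\le2\varepsilon_n\big\}.$$

*Proof.* There are at most $(N+1)^{d+1}$ moments. By Hoeffding's inequality and a union bound, $\theta\in\Omega$ with probability at least $1-\delta$. On this event, every $\theta'\in\Omega$ has $\mathsf D_d(\theta,\theta')\le2\varepsilon_n$, and
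$$R_\rho(\widehat S;\theta)\ge\inf_{\theta'\in\Omega}R_\rho(\widehat S;\theta')\ge\inf_{\theta'\in\Omega}R_\rho(S;\theta').\qquad∎$$

**Lemma F.2 (Continuity of robust revenue).** Let $P,P'$ be laws on $S_+$ with $P(0),P'(0)\ge1/V$. Write $P\phi$ for the mean of $\phi$ under $P$. Suppose that all $\phi\in[0,1]^{S_+}$ satisfy
$$|P\phi-P'\phi|\le\epsilon_1+\kappa\big(P\phi+P(0)+P'\phi+P'(0)\big).$$
Then the robust revenues with nominal laws $P$ and $P'$ differ by at most $6\xi$, where $\xi=V\epsilon_1+2\kappa$.

*Proof.* We may assume $\xi\le1/2$. Fix $\lambda$ in (1), and put $A=Pe^{-r/\lambda}$ and $A'=P'e^{-r/\lambda}$.

If $\lambda\le1$, take $\phi=e^{-r/\lambda}$. Since $A\ge P(0)$ and $A'\ge P'(0)$, we get $|A-A'|\le\xi(A+A')$. Thus $\lambda|\log(A/A')|\le\log\frac{1+\xi}{1-\xi}\le3\xi$.

If $\lambda\ge1$, take $\phi=\lambda(1-e^{-r/\lambda})$, which has values in $[0,1]$. Then $\lambda|A-A'|\le\epsilon_1+4\kappa\le2\xi$. Since $A,A'\ge1/e$, we get $\lambda|\log(A/A')|\le6\xi$. Taking suprema over $\lambda$ finishes the proof. ∎

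**Lemma F.3 (A common direction).** For $y_1,\dots,y_q\in\mathbb R^N$, there is $a\in[-1,1]^N$ with $|\langle a,y_k\rangle|\ge\|y_k\|_1/(2q^2)$ for every $k$.

*Proof.* Take $a=q^{-1}\sum_k\xi_k\,\mathrm{sign}(y_k)$, with the $\xi_k$ independent and uniform on $[-1,1]$. Given the other variables, $\langle a,y_k\rangle$ is uniform on an interval of length $2\|y_k\|_1/q$. The $k$-th inequality fails with probability at most $1/(2q)$. A union bound gives the result. ∎

**Lemma F.4 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** Every finite family of vectors in $\mathbb R^q$ has a subfamily of size at most $q$, called a *spanner*, such that each vector of the family is a combination of the subfamily with coefficients in $[-1,1]$.

*Proof.* Among the bases of the span drawn from the family, choose one of maximum volume and apply Cramer's rule. If the span is zero, take the empty subfamily. ∎
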